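# Random Sporadicity in Decentralized Federated Learning: When the Weakest Links Do Not Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decentralized Sporadic Federated Learning (`DSpodFL`), each device computes and each link transmits with its own probability. Experiments draw these probabilities from uniform or beta laws. The known guarantees depend on the least active device and the weakest cut, and under such draws both degenerate as a sparse network grows. We ask whether the algorithm degenerates too.

On every graph, the error decreases geometrically to an optimality gap, at a rate set by the *mean* computation probability. The effect of the links on this gap is controlled by $q=\gamma/\omega$, where $\gamma$ is the lower-tail exponent of their law and $\omega$ is the largest normalized effective resistance of a link. For $q>1$, the gap is at most proportional to the step size $\alpha$, plus $O(1/m)$ for $m$ devices. For $q>2$ and randomly placed data, it is within a constant factor of the gap with perfectly reliable links. Neither threshold can be lowered. On $\nu$-regular, $\nu$-edge-connected expanders, the exact exponent of $\alpha$ is $\min\{2,\nu\gamma\}$. Our main tool is a dimension-free inequality for inverses of randomly weighted sums of rank-one matrices.

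## 1 Introduction

Decentralized federated learning (DFL) trains a model through local stochastic gradient descent (SGD) and exchanges between neighbors. The paper *Sporadicity in Decentralized Federated Learning: Theory and Algorithm*, cited here as [S], makes both operations intermittent. In its algorithm `DSpodFL`, device $i$ computes with probability $d_i$ and link $(i,j)$ is used with probability $b_{ij}$.

The experiments of [S] sample these probabilities from uniform and beta distributions. Its theory, however, is written in terms of $d_{\min}=\min_i d_i$ and a spectral gap $1-\tilde\rho$. The recursion there contracts only if $d_{\min}>1/2$ (equation 15 of [S]), and the step size must be $O(1-\tilde\rho)$. On a large network of bounded degree, a random draw drives both quantities to zero. This suggests a question:

> *When resources are drawn at random, is `DSpodFL` governed by its weakest devices and links, or by typical ones?*

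Our contributions are the following.

- **Guarantees on every graph.** We prove convergence bounds that contain neither $d_{\min}$ nor $\tilde\rho$ (Theorem 4.1). They give two sharp thresholds, $q=1$ and $q=2$, and a matching lower bound on every graph when $q>2$.
- **A matrix inequality.** A gamma-weighted sum of rank-one matrices can have an arbitrarily small eigenvalue. We show that its inverse is nevertheless comparable, in moments, to the inverse of its mean, with no dependence on dimension (Proposition 4.1).
- **Exact exponents.** We determine the gap on regular expanders and planar tori (Section 5). On such expanders with $\nu\gamma<2$ and $m$ large, no algorithm using the same links improves on `DSpodFL` by more than a logarithmic factor.

| Work | Sporadic SGDs | Sporadic aggregations | Free of the weakest device and cut |
|---|:---:|:---:|:---:|
| Koloskova et al. (2020) | | ✓ | |
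| [S]; Zehtabi et al. (2026) | ✓ | ✓ | |
| **This paper** | ✓ | ✓ | ✓ |

*Table 1: Guarantees for DFL with intermittent operations.*

## 2 Related Work

**Sporadic SGDs.** Unequal participation reweights the objective. Wang & Ji (2024) and Xiang et al. (2026) change the algorithm to remove this bias. Zehtabi et al. (2026) add gradient tracking to sporadic DFL, under lower bounds on every computation and link probability. We leave the algorithm unchanged and show that the bias averages out when resources are independent of the data.

**Sporadic Aggregations.** Koloskova et al. (2020) treat random mixing through its expected contraction factor. Vogels et al. (2022), Takezawa et al. (2026) and Versini et al. (2026) refine the analysis of decentralized SGD for a given mixing matrix. In our setting the expected mixing matrix is itself random, and its spectral gap vanishes as the network grows.

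**Randomly Weighted Networks.** The closest tools come from three areas.

- Concavity of resistance (Shannon & Hagelbarger, 1956) allows link weights to be replaced by their harmonic mean. That mean is zero for the uniform and $\mathrm{Beta}(\frac12,\frac12)$ laws used in [S].
- Matrix Chernoff bounds (Spielman & Srivastava, 2011; Tropp, 2012) give a constant-factor comparison when $q\gtrsim\log m$. Work on inversion bias (Dereziński et al., 2021) conditions on the sketched matrix being well conditioned. We need only constant $q$ and no conditioning.
- Random conductances with polynomial lower tails are well studied on lattices (Fontes & Mathieu, 2006; Boukhadra et al., 2015). The critical value $\gamma=1/4$ in our torus example is known from that literature.

To our knowledge, Proposition 4.1 and the resulting bounds on arbitrary graphs are new. Its proof combines a resolvent identity with integration by parts, a technique due in related settings to Haff (1979) and Khorunzhy et al. (1996). The auxiliary linear process in Appendix B is a standard device (Aguech et al., 2000). The expander estimate in Appendix E adapts Pete's counting argument (Chen & Peres, 2004) and the level-set argument of Benjamini & Kozma (2005).

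## 3 Methodology

### 3.1 Decentralized FL with Random Resources

Let $m\ge2$ devices form a fixed connected graph with link set $\mathcal E$. They seek the minimizer $\theta^\star\in\mathbb R^n$ of $F=\frac1m\sum_iF_i$. Starting from a common model $\theta^{(0)}$, `DSpodFL` runs

$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_jr_{ij}\hat v_{ij}^{(k)}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)-\alpha v_i^{(k)}\big(\nabla F_i(\theta_i^{(k)})+\epsilon_i^{(k)}\big).\tag{1}$$

Here $v_i^{(k)}\sim\mathrm{Bernoulli}(d_i)$ and $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}\sim\mathrm{Bernoulli}(b_{ij})$. The probabilities are drawn once, before training.

The placement of the losses on the devices is either *fixed* before this draw, or *shuffled* by an independent uniform permutation. Averaging over all randomness, we study

$$\mathrm{Err}^{(k)}=\frac1m\sum_i\mathbb E\|\theta_i^{(k)}-\theta^\star\|^2 .$$

This is the average model error of [S] plus $1/m$ times its consensus error.

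### 3.2 Matrix Form of Model Updates

For a link $e=(i,j)$, put $y_e=\sqrt{r_{ij}}(\mathbf e_i-\mathbf e_j)$. Define the reliable, expected and realized Laplacians

$$\mathbf L=\sum_ey_ey_e^T,\qquad \mathbf L_b=\sum_eb_ey_ey_e^T,\qquad \mathbf L^{(k)}=\sum_e\hat v_e^{(k)}y_ey_e^T.$$

Let $\mathbf U^{(k)}$ have rows $u_i^{(k)}=\theta_i^{(k)}-\theta^\star$, let $\nabla(\mathbf U)$ have rows $\nabla F_i(\theta^\star+u_i)$, and write $\nabla^\star=\nabla(\mathbf 0)$. With $\mathbf V^{(k)}=\mathrm{diag}(v_i^{(k)})$ and noise matrix $\mathbf E^{(k)}$, equation 1 reads

$$\mathbf U^{(k+1)}=(\mathbf I-\mathbf L^{(k)})\mathbf U^{(k)}-\alpha\mathbf V^{(k)}\big(\nabla(\mathbf U^{(k)})+\mathbf E^{(k)}\big).\tag{2}$$

Our bounds involve only the reliable network. If $0=\ell_1<\ell_2\le\dots\le\ell_m$ are the eigenvalues of $\mathbf L$, set

$$\mathcal N_p(x)=\frac1m\Big(1+\sum_{j\ge2}\min\{1,x/\ell_j\}^p\Big),\qquad \omega=\max_e\,y_e^T\mathbf L^+y_e\in(0,1].$$

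For equal weights, $\omega$ is the largest effective resistance across a link when all links are unit resistors.

## 4 Convergence Analysis

We first reduce the error of `DSpodFL` to a random resolvent, and then bound that resolvent. Proposition 4.1 and Theorem 4.1 are the main results.

### 4.1 Assumptions

**Assumption 4.1 (Mixing weights)** *The weights $r_{ij}=r_{ji}$ are positive on links and zero elsewhere, and $\sum_jr_{ij}\le1-\eta$ for some $\eta>0$.*

The Metropolis-Hastings weights of [S] satisfy this with $\eta=1/(1+\Delta)$ when degrees are at most $\Delta$.

**Assumption 4.2 (Losses)** *Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex. Also $\|\nabla F_i(\theta^\star)\|\le\delta$ and $\|\theta^{(0)}-\theta^\star\|\le B_0$, where $\delta,B_0>0$.*

**Assumption 4.3 (Noise and indicators)** *Given the probabilities and the placement, the indicators at iteration $k$ are independent of each other and of the past. Given also the past and these indicators, the noises $\epsilon_i^{(k)}$ are centered, uncorrelated across devices, and satisfy $\mathbb E\|\epsilon_i^{(k)}\|^2\le\sigma^2$.*

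**Assumption 4.4 (Random resources)** *All $d_i,b_e\in(0,1]$ are independent. The $d_i$ share a law with mean $\bar d$ and positive variance. For some $\gamma>0$ and $A\ge1$,*

$$A^{-1}t^\gamma\le\mathbb P(b_e\le t)\le At^\gamma\qquad(0<t\le1).$$

This covers every $\mathrm{Beta}(\gamma,\gamma')$ law, including the uniform law with $\gamma=1$. No tail condition is placed on $d_i$.

Throughout, $0<\alpha\le\eta/\beta$ and $\lambda=\alpha\mu$. Positive constants $c,C$ depend only on the parameters in these assumptions and on the parameters $q,\Delta,s_0,h$ introduced below. They do not depend on $m,n,\alpha,k$, or otherwise on the graph.

Let $\mathrm{Gap}(\alpha)$ be the supremum of $\limsup_k\mathrm{Err}^{(k)}$ over admissible losses, initial models and noises, with shuffled placement.

### 4.2 Main Results

The central object is the random doubly stochastic matrix

$$\mathbf Q=\lambda(\mathbf L_b+\lambda\mathbf I)^{-1}.$$

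Its $i$th row describes whose data device $i$ effectively averages. The next two lemmas hold for any law of the link probabilities.

**Lemma 4.1 (Upper bound on the error)** *(Proved in Appendix B.) For all $k\ge0$,*

$$\mathrm{Err}^{(k)}\le4B_0^2e^{-\eta\bar d\lambda k/16}+\frac Cm\Big(\mathbb E\|\mathbf Q\nabla^\star\|^2+\mathbb E\operatorname{tr}\mathbf Q^2\Big).$$

**Lemma 4.2 (Lower bound on the gap)** *(Proved in Appendix C.) We have $\mathrm{Gap}(\alpha)\ge\frac cm\,\mathbb E\operatorname{tr}\mathbf Q^2$.*

It remains to control $\mathbf Q$ without controlling the spectral gap of $\mathbf L_b$. For $p\in\{1,2\}$ and a random positive semidefinite matrix $\mathbf H$, write $\|\mathbf H\|_{(p)}=(\mathbb E\operatorname{tr}\mathbf H^p)^{1/p}$. Given $q>0$, define the *effective step size*

$$\hat\lambda_p=\begin{cases}\lambda,&q>p,\\ \lambda\log(e/\lambda),&q=p,\\ \lambda^{q/p},&q<p.\end{cases}$$

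**Proposition 4.1 (Dimension-free inverse moments)** *(Proved in Appendix D.) Let $y_e\in\mathbb R^m$ be any finite family of nonzero vectors, and let $\xi_e$ be independent gamma variables with shape $\gamma$ and scale $1$. For $\lambda>0$ and $p\in\{1,2\}$, define*

$$\mathbf T=\Big(\lambda\mathbf I+\sum_e\xi_ey_ey_e^T\Big)^{-1},\qquad \bar{\mathbf T}=\Big(\lambda\mathbf I+\gamma\sum_ey_ey_e^T\Big)^{-1},\qquad \Lambda=\max_{\mathbf 0\ne\mathbf X\in\mathbb R^{m\times m}}\frac{\|\mathbf X^T\mathbf T\mathbf X\|_{(p)}}{\|\mathbf X^T\bar{\mathbf T}\mathbf X\|_{(p)}}.$$

*(a) We always have $\Lambda\le2+p\max_e\|y_e^T\mathbf Ty_e\|_{(p)}$.*

*Suppose further that $y_e^T\bar{\mathbf T}y_e\le1/q$ for all $e$ and all $\lambda>0$.*

*(b) If $q>p$, then*
$$\Lambda\le\frac1{1-\sqrt{p/q}}.$$

*(c) If $\sum_ey_ey_e^T\preceq2\mathbf I$ and $\lambda\le1$, then $\lambda\Lambda\le C\hat\lambda_p$, where $C$ depends only on $\gamma$ and $q$.*

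Part (a) says that it suffices to examine one link at a time. The condition in (b) is already necessary for scalars. With $m=1$, equal $y_e$ and $\lambda\to0$, the ratio $\mathbf T/\bar{\mathbf T}$ becomes $q$ divided by a gamma variable of shape $q$. Its $p$th moment is finite exactly when $q>p$. Its mean is $q/(q-1)$, so for $p=1$ the constant is optimal within a factor of two.

**Corollary 4.1** *(Proved in Appendix E.) Choose $q$ in any of the following ways. In (ii) and (iii), assume Metropolis-Hastings weights and degrees at most $\Delta$.*

*(i) On any graph, take $0<q\le\gamma/\omega$.*

*(ii) If the ends of each link are joined by $\nu$ link-disjoint paths of length at most $s_0$, take $q=\nu\gamma$.*

*(iii) If at least $\max\{\nu,h|S|\}$ links leave each set $S$ with $1\le|S|\le m/2$, where $\nu\ge1$ is an integer and $h>0$, take $q=\nu\gamma$.*

*Then for $p\in\{1,2\}$ and every fixed $x\perp\mathbf 1$,*

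$$\tfrac1m\mathbb E\operatorname{tr}\mathbf Q^p\le C\mathcal N_p(\hat\lambda_p),\qquad \mathbb E[x^T\mathbf Qx]\le C\hat\lambda_1\,x^T\mathbf L^+x.$$

**Theorem 4.1 (Convergence under random resources)** *(Proved in Appendix F.) Let Assumptions 4.1–4.4 hold, and let $q$ be as in Corollary 4.1.*

*(a) For every fixed placement,*
$$\mathrm{Err}^{(k)}\le4B_0^2e^{-\eta\bar d\lambda k/16}+C\Big(\frac1m+\frac{\hat\lambda_1}{\ell_2}\Big).$$

*(b) For shuffled placement,*
$$\mathrm{Err}^{(k)}\le4B_0^2e^{-\eta\bar d\lambda k/16}+C\min_{p\in\{1,2\}}\mathcal N_p(\hat\lambda_p).$$

*(c) Conversely,*
$$\mathrm{Gap}(\alpha)\ge c\Big(\mathcal N_2(\lambda)+\frac1m\sum_i(\lambda^\gamma/A)^{\deg(i)}\Big).$$

*In particular, on every graph with $\gamma/\omega\ge q>2$, we have $\mathrm{Gap}(\alpha)\asymp\mathcal N_2(\alpha\mu)$. This is also the order of the gap when every $b_{ij}=1$.*

For $q>1$, part (a) gives geometric convergence to a gap $O(\alpha/\ell_2+1/m)$. Under the uniform link law, $\gamma/\omega>1$ holds exactly when the graph has no bridge. For example, with equal weights and every link in a triangle, $\omega\le2/3$ and we may take $q=3/2$ for all $m$. The term $1/m$ is what remains of the participation bias, and by (c) it cannot be removed.

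## 5 Evaluation on Standard Networks

### 5.1 Exact Exponents

This section is analytical and uses Metropolis-Hastings weights. By a *$\nu$-expander* we mean a $\nu$-regular graph satisfying condition (iii) of Corollary 4.1. For fixed $\nu\ge3$ and a suitable $h$, a random $\nu$-regular graph is one with high probability (Bollobás, 1988; 2001).

**Corollary 5.1** *(Proved in Appendix G.)*

*(a) On $\nu$-expanders with $\nu\gamma\ne2$,*
$$\mathrm{Gap}(\alpha)\asymp\frac1m+\alpha^{\min\{2,\nu\gamma\}}.$$

*(b) On square tori of side at least $5$, $\mathrm{Gap}(\alpha)$ has order $\frac1m+\alpha^{\min\{1,4\gamma\}}$, up to a factor $\log^2(e/\lambda)$.*

*(c) Consider $\nu$-expanders with $\nu\gamma<2$, shuffled placement and $4\mid m$. For $K\ge C$, a suitable step size gives*
$$\mathrm{Err}^{(K)}\le C\Big(\frac1m+\Big(\frac{\log K}K\Big)^{\nu\gamma}\Big).$$
*Every algorithm whose devices learn about other devices' losses only through activated links has worst-case error at least $cK^{-\nu\gamma}$.*

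In the setting of (c), `DSpodFL` is therefore minimax optimal up to logarithms whenever $m\ge K^{\nu\gamma}$.

### 5.2 Results and Discussion

**Comparison with spectral-gap bounds.** A $\nu$-regular graph contains at least $m/(\nu+1)$ pairwise nonadjacent devices. With probability at least $0.99$, one of them, say $i$, has all its link probabilities below $Cm^{-1/(\nu\gamma)}$. Testing the expected contraction on $\mathbf e_i-\mathbf 1/m$ gives $1-\tilde\rho\le4\max_jb_{ij}$.

An analysis that requires $\alpha=O(1-\tilde\rho)$ thus needs order $m^{1/(\nu\gamma)}$ iterations, even for constant accuracy. For $\mathrm{Beta}(\frac12,\frac12)$ links on a cubic expander, this is $m^{2/3}$. Theorem 4.1(b) gives error $\varepsilon\ge C/m$ after $O(\varepsilon^{-2/3}\log(1/\varepsilon))$ iterations, independently of $m$.

**Comparison in terms of delay.** As in the delay model of [S], charge $1/d_i$ per SGD and $1/b_{ij}$ per exchange. `DSpodFL` pays one expected unit per device and per link in each iteration. On expanders, its cost per device for a fixed accuracy is therefore bounded in $m$. For $\gamma\le1$ we have $\mathbb E[1/b_e]=\infty$, so the per-device cost of even one iteration using all links diverges. The savings observed in [S] thus become unbounded in this regime.

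**Sharpness of the thresholds.** Attach a leaf to each device of a bounded-degree expander. Then $\omega=1$ and $\ell_2\ge c$, while Theorem 4.1(c) gives a gap of at least $c\alpha^{\gamma}$. As $m\to\infty$, the gap is not $O(\alpha)$ if $\gamma/\omega<1$. It also exceeds the reliable-link order $\alpha^2$ if $\gamma/\omega<2$.

## 6 Conclusion

With randomly drawn resources, `DSpodFL` is not governed by its least active device. Weak links matter only when their lower tail is heavy relative to the redundancy of the network, and $\gamma/\omega$ gives a criterion valid on every graph.

Some questions remain. The exponent $\gamma/\omega$ is optimal over all graphs, but particular graphs can do better, as cases (ii) and (iii) show. We have not determined the exact gap for worst-case fixed placement when $q>1$, or the exact logarithmic factors at the thresholds. Our results also assume that resources are independent of the data.

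## A Notation

For matrices, $\|\cdot\|$ is the Frobenius norm and $|\mathbf W|$ is the vector of row norms. We write $\mathbf D=\mathrm{diag}(d_i)$ and $\mathbf J=\mathbf 1\mathbf 1^T/m$.

Since $\mathbf L\preceq2(1-\eta)\mathbf I$ and $\lambda\le\eta$,

$$\mathbf L_b,\ \mathbf L^{(k)}\preceq\mathbf L,\qquad \mathbf L+\lambda\mathbf I\preceq(2-\eta)\mathbf I.\tag{3}$$

The matrix $\mathbf Q$ is symmetric, entrywise nonnegative and stochastic, because it is a geometric mixture of powers of $\mathbf I-\mathbf L_b$.

The rows of $\nabla^\star$ sum to zero. Hence, under shuffling,

$$\mathbb E[\nabla^\star\nabla^{\star T}]=\frac{\|\nabla^\star\|^2}{m-1}(\mathbf I-\mathbf J).\tag{4}$$

## B Proof of Lemma 4.1

In Steps 1–4, expectations are conditional on the probabilities and the placement.

**Step 1: Row-wise contraction.** For $s\le1/\beta$, the map $\theta\mapsto\theta-s\nabla F_i(\theta)$ is $(1-s\mu)$-Lipschitz. The diagonal entries of $\mathbf I-\mathbf L^{(k)}$ are at least $\eta\ge\alpha\beta$. So for any $\mathbf W,\mathbf Z$, the matrix

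$$\mathbf W'=(\mathbf I-\mathbf L^{(k)})\mathbf W-\alpha\mathbf V^{(k)}\big(\nabla(\mathbf Z+\mathbf W)-\nabla(\mathbf Z)\big)$$

satisfies, entrywise,

$$|\mathbf W'|\le(\mathbf I-\mathbf L^{(k)}-\lambda\mathbf V^{(k)})|\mathbf W|.\tag{5}$$

Take $\mathbf Z=\mathbf 0$ and $\mathbf W=\mathbf U^{(k)}$. Then $\|u_i^{(k+1)}\|$ is at most a convex combination of the $\|u_j^{(k)}\|$ and $\|\nabla F_i(\theta^\star)+\epsilon_i^{(k)}\|/\mu$, the last having weight $\lambda v_i^{(k)}$. The weights are independent of the past. Jensen's inequality and induction give

$$\mathbb E\|u_i^{(k)}\|^2\le B^2:=\max\{B_0^2,(\delta^2+\sigma^2)/\mu^2\}.\tag{6}$$

**Step 2: Replacing $d_i$ by a local average.** For $f\in\mathbb R^m$, use $f_i^2\le2f_j^2+2(f_i-f_j)^2$, $d_j\le1$ and $\mathbf I-\mathbf Q\preceq\mathbf L_b/\lambda$ to get

$$\sum_i(\mathbf Qd)_if_i^2=\sum_{i,j}Q_{ij}d_jf_i^2\le2f^T\mathbf Df+4f^T(\mathbf I-\mathbf Q)f\le\frac4\lambda f^T(\mathbf L_b+\lambda\mathbf D)f.$$

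By equation 3, the matrix $\mathbf M=\mathbf L^{(k)}+\lambda\mathbf V^{(k)}$ satisfies $(\mathbf I-\mathbf M)^2\preceq\mathbf I-\eta\mathbf M$. Put $c_0=\eta\bar d/16$ and $\mathcal B=\{i:(\mathbf Qd)_i<\bar d/2\}$. If $\mathbf W,\mathbf Z$ are determined by the past, equation 5 with $f=|\mathbf W|$ yields

$$\mathbb E\|\mathbf W'\|^2\le(1-2c_0\lambda)\mathbb E\|\mathbf W\|^2+2c_0\lambda\sum_{i\in\mathcal B}\mathbb E\|w_i\|^2.\tag{7}$$

**Step 3: An auxiliary linear process.** Let $\mathbf G=(\mathbf L_b+\lambda\mathbf I)^{-1}$ and $\mathbf A_k=(1-\lambda)\mathbf I-\mathbf L^{(k)}$. Define

$$\mathbf Z^{(k+1)}=\mathbf A_k\mathbf Z^{(k)}-\alpha\mathbf V^{(k)}(\nabla^\star+\mathbf E^{(k)}),\qquad \mathbf Z^{(0)}=-\mathbf Q\mathbf D\nabla^\star/\mu.$$

The deviation $\mathbf Y^{(k)}=\mathbf Z^{(k)}-\mathbf Z^{(0)}$ obeys $\mathbf Y^{(k+1)}=\mathbf A_k\mathbf Y^{(k)}+\mathbf N_k$, where

$$\mathbf N_k=-(\mathbf L^{(k)}-\mathbf L_b)\mathbf Z^{(0)}-\alpha(\mathbf V^{(k)}-\mathbf D)\nabla^\star-\alpha\mathbf V^{(k)}\mathbf E^{(k)}.$$

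Since $b_ey_e^T\mathbf Gy_e\le1$, independence of the links gives

$$\mathbb E\big[(\mathbf L^{(k)}-\mathbf L_b)\mathbf G(\mathbf L^{(k)}-\mathbf L_b)\big]=\sum_eb_e(1-b_e)(y_e^T\mathbf Gy_e)\,y_ey_e^T\preceq\mathbf L-\mathbf L_b.\tag{8}$$

The map $\mathcal T(\mathbf S)=\mathbb E[\mathbf A_k\mathbf S\mathbf A_k]$ preserves the semidefinite order. By equations 3 and 8,

$$\mathcal T(\mathbf G)\preceq\mathbf G-2\mathbf I+\mathbf L+\lambda\mathbf I\preceq\mathbf G-\eta\mathbf I.$$

Telescoping gives $\sum_{j\ge0}\mathcal T^j(\mathbf I)\preceq\mathbf G/\eta$.

Now expand $\mathbf Y^{(k)}=\sum_{l<k}\mathbf A_{k-1}\cdots\mathbf A_{l+1}\mathbf N_l$. The summands are orthogonal in expectation. Indeed, for $l<l'$, the gradient-noise part of $\mathbf N_{l'}$ is conditionally centered. Its other parts, and all the $\mathbf A_j$ with $j>l$, are independent of the centered matrix $\mathbf N_l$.

The three parts of $\mathbf N_l$ are uncorrelated, so for every $l$,

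$$\mathbb E[\mathbf N_l\mathbf N_l^T]\preceq\boldsymbol\Sigma:=\mathbb E\big[(\mathbf L^{(0)}-\mathbf L_b)\mathbf Z^{(0)}\mathbf Z^{(0)T}(\mathbf L^{(0)}-\mathbf L_b)\big]+\alpha^2(\delta^2+\sigma^2)\mathbf I.$$

Using equation 8 again,

$$\mathbb E\|\mathbf Y^{(k)}\|^2\le\frac{\operatorname{tr}(\mathbf G\boldsymbol\Sigma)}\eta\le\frac{2\|\mathbf Z^{(0)}\|^2+\alpha^2(\delta^2+\sigma^2)\operatorname{tr}\mathbf G}\eta.$$

As $\mathbf G\preceq2\mathbf G^2$ and $\alpha\mathbf G=\mathbf Q/\mu$, we obtain

$$\sup_k\mathbb E\|\mathbf Z^{(k)}\|^2\le C\big(\|\mathbf Q\mathbf D\nabla^\star\|^2+\operatorname{tr}\mathbf Q^2\big).\tag{9}$$

**Step 4: The remainder.** Put $\mathbf W^{(k)}=\mathbf U^{(k)}-\mathbf Z^{(k)}$, and form $\mathbf W'$ from $\mathbf W^{(k)},\mathbf Z^{(k)}$ as in Step 1. By equation 2,

$$\mathbf W^{(k+1)}-\mathbf W'=\lambda\mathbf Z^{(k)}-\alpha\mathbf V^{(k)}\big(\nabla(\mathbf Z^{(k)})-\nabla^\star\big),$$

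whose norm is at most $2\alpha\beta\|\mathbf Z^{(k)}\|$. By equation 6, the sum over $\mathcal B$ in equation 7 is at most $2B^2|\mathcal B|+2\mathbb E\|\mathbf Z^{(k)}\|^2$. Young's inequality with parameter $c_0\lambda$ therefore gives

$$\mathbb E\|\mathbf W^{(k+1)}\|^2\le(1-c_0\lambda)\mathbb E\|\mathbf W^{(k)}\|^2+C\lambda\big(|\mathcal B|+\mathbb E\|\mathbf Z^{(k)}\|^2\big).$$

Iterate this from $\|\mathbf W^{(0)}\|^2\le2mB_0^2+2\|\mathbf Z^{(0)}\|^2$ and apply equation 9:

$$\mathbb E\|\mathbf U^{(k)}\|^2\le4mB_0^2e^{-c_0\lambda k}+C\big(|\mathcal B|+\|\mathbf Q\mathbf D\nabla^\star\|^2+\operatorname{tr}\mathbf Q^2\big).$$

**Step 5: Averaging over resources.** The vector $d$ is independent of $\mathbf Q$ and $\nabla^\star$, and its entries have variance at most $1$. Chebyshev's inequality and a direct variance computation give

$$\mathbb E_d|\mathcal B|\le4\bar d^{-2}\operatorname{tr}\mathbf Q^2,\qquad \mathbb E_d\|\mathbf Q\mathbf D\nabla^\star\|^2\le\|\mathbf Q\nabla^\star\|^2+\delta^2\operatorname{tr}\mathbf Q^2.$$

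Take the remaining expectations and divide by $m$. ∎

## C Proof of Lemma 4.2

Take $n=1$, exact gradients, $\theta^{(0)}=0$ and $F_i(\theta)=\frac\mu2(\theta-a_i)^2$. Let equally many $a_i$ equal $\delta/\mu$ and $-\delta/\mu$, with one zero if $m$ is odd. Then $\theta^\star=0$.

Given the resources and placement, the mean iterate follows $f\mapsto(\mathbf I-\mathbf L_b-\lambda\mathbf D)f+\lambda\mathbf Da$. Since $\mathbf 0\prec\mathbf L_b+\lambda\mathbf D\prec2\mathbf I$, it converges to $\mathbf Sa$, where

$$\mathbf S=\lambda(\mathbf L_b+\lambda\mathbf D)^{-1}\mathbf D,\qquad \mathbf S\mathbf 1=\mathbf 1,\qquad d^T\mathbf S=d^T.$$

Jensen's inequality, Fatou's lemma and equation 4 give

$$\mathrm{Gap}(\alpha)\ge\frac{\delta^2}{\mu^2m}\,z,\qquad z:=\mathbb E\|\mathbf S-\mathbf J\|^2=\mathbb E\|\mathbf S\|^2-1.$$

The matrix $\mathbf S$ is similar to $\lambda\mathbf D^{1/2}(\mathbf L_b+\lambda\mathbf D)^{-1}\mathbf D^{1/2}$, which dominates $\mathbf D^{1/2}\mathbf Q\mathbf D^{1/2}$. Thus $\|\mathbf S\|^2\ge\operatorname{tr}\mathbf S^2\ge\sum_{i,j}d_id_jQ_{ij}^2$, and

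$$z+1\ge\bar d^2\,\mathbb E\operatorname{tr}\mathbf Q^2.$$

Also, $d^T(\mathbf S-\mathbf J)=d^T(\mathbf I-\mathbf J)$ and $\|d\|^2\le m$, so

$$z\ge\tfrac1m\mathbb E\|(\mathbf I-\mathbf J)d\|^2\ge\tfrac12\operatorname{Var}(d_1).$$

Together these give $\big(1+2/\operatorname{Var}(d_1)\big)z\ge\bar d^2\,\mathbb E\operatorname{tr}\mathbf Q^2$. ∎

## D Proof of Proposition 4.1

**Step 1: Setting up.** Fix $\mathbf X\neq\mathbf 0$ and write

$$\mathbf H=\mathbf X^T\mathbf T\mathbf X,\quad \bar{\mathbf H}=\mathbf X^T\bar{\mathbf T}\mathbf X,\quad x_e=\mathbf X^T\mathbf Ty_e,\quad \bar x_e=\mathbf X^T\bar{\mathbf T}y_e,\quad \tau_e=y_e^T\mathbf Ty_e.$$

Let $N=\|\mathbf H\|_{(p)}$, $\bar N=\|\bar{\mathbf H}\|_{(p)}$ and $\tau^*=\max_e\|\tau_e\|_{(p)}$. A dot denotes differentiation in $t=\log(1/\lambda)$. In particular, $\dot{\mathbf H}=\lambda\mathbf X^T\mathbf T^2\mathbf X\succeq\mathbf 0$.

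Let $\partial_e$ denote differentiation in $\xi_e$. Integration by parts against the gamma density gives

$$\mathbb E[(\gamma-\xi_e)f]=-\mathbb E[\xi_e\,\partial_ef].\tag{10}$$

All functions to which we apply this are bounded with bounded derivatives, because $\mathbf T\preceq\mathbf I/\lambda$.

From $\partial_e\mathbf T=-\mathbf Ty_ey_e^T\mathbf T$ we get $\partial_e\tau_e=-\tau_e^2$, $\partial_ex_e=-\tau_ex_e$ and $\partial_e\mathbf H=-x_ex_e^T$. Define

$$\mathbf W_e=\tau_e\mathbf H^{p-1}+(p-1)x_ex_e^T,$$

with $\mathbf H^0=\mathbf I$. For both values of $p$,

$$-\partial_e(x_e^T\mathbf H^{p-1})=x_e^T\mathbf W_e,\qquad -\partial_e(\tau_e\mathbf H^{p-1})=\tau_e\mathbf W_e.\tag{11}$$

Cauchy–Schwarz gives $x_ex_e^T\preceq\tau_e\mathbf H$, so $\mathbf 0\preceq\mathbf W_e\preceq p\,\tau_e\mathbf H^{p-1}$.

**Step 2: First integration by parts.** The resolvent identity gives $\mathbf H-\bar{\mathbf H}=\sum_e(\gamma-\xi_e)\bar x_ex_e^T$. Multiply by $\mathbf H^{p-1}$, take the expected trace, and use equations 10 and 11:

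$$N^p-\mathbb E\operatorname{tr}(\bar{\mathbf H}\mathbf H^{p-1})=\sum_e\mathbb E[\xi_e\,x_e^T\mathbf W_e\bar x_e]\le\sqrt{S_1S_2},\tag{12}$$

where

$$S_1=\sum_e\mathbb E\big[\xi_e\tau_e^{-1}x_e^T\mathbf W_ex_e\big],\qquad S_2=\sum_e\mathbb E\big[\xi_e\tau_e\,\bar x_e^T\mathbf W_e\bar x_e\big].$$

Since $\sum_e\xi_ex_ex_e^T=\mathbf X^T\mathbf T(\mathbf T^{-1}-\lambda\mathbf I)\mathbf T\mathbf X=\mathbf H-\dot{\mathbf H}$,

$$0\le S_1\le p\,\mathbb E\operatorname{tr}\big(\mathbf H^{p-1}(\mathbf H-\dot{\mathbf H})\big)=pN^{p-1}(N-\dot N).$$

**Step 3: Second integration by parts.** The second identity in equation 11 lets us use equation 10 in the reverse direction:

$$S_2=\sum_e\mathbb E\big[(\gamma-\xi_e)\tau_e\,\bar x_e^T\mathbf H^{p-1}\bar x_e\big]\le\gamma\sum_e\mathbb E\big[\tau_e\,\bar x_e^T\mathbf H^{p-1}\bar x_e\big].$$

Each expectation on the right is at most $\tau^*\Lambda^{p-1}\bar x_e^T\bar{\mathbf H}^{p-1}\bar x_e$. For $p=1$ this is immediate. For $p=2$, use Cauchy–Schwarz and apply the definition of $\Lambda$ to the matrix whose only nonzero column is $\mathbf X\bar x_e$.

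Since $\gamma\sum_e\bar x_e\bar x_e^T\preceq\bar{\mathbf H}$, it follows that $S_2\le\tau^*\Lambda^{p-1}\bar N^p$.

**Step 4: Closing the inequality.** The maximum defining $\Lambda$ is attained by compactness, and $\Lambda\ge1$ by Jensen's inequality. Choose a maximizer with $\bar N=1$, so that $N=\Lambda$. The left side of equation 12 is at least $\Lambda^p-\Lambda^{p-1}$. Squaring and cancelling gives

$$(\Lambda-1)^2\le p\,\tau^*(\Lambda-\dot N).\tag{13}$$

As $\dot N\ge0$, we have $\Lambda^2-2\Lambda\le p\tau^*\Lambda$, which proves (a).

Under the further hypothesis, the definition of $\Lambda$ gives $\tau^*\le\Lambda/q$. Equation 13 then gives $\Lambda-1\le\sqrt{p/q}\,\Lambda$, which proves (b).

For (c), the same substitution in equation 13 gives $\dot N\le\Lambda-\frac qp(\Lambda-2)$. The function $\Lambda(t)$ is a maximum of a compact smooth family, so it is locally Lipschitz. Wherever it is differentiable, its derivative equals that of $N/\bar N$ at a maximizer. That derivative is at most $\dot N$, because $\bar N$ is nondecreasing in $t$. Hence, almost everywhere,

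$$\dot\Lambda\le(1-q/p)\Lambda+2q/p.$$

At $t=0$ we have $\mathbf T\preceq\mathbf I\preceq(1+2\gamma)\bar{\mathbf T}$, so $\Lambda(0)\le1+2\gamma$. Grönwall's inequality bounds $\Lambda(t)$ by $C$, $C(1+t)$ or $Ce^{(1-q/p)t}$, according as $q>p$, $q=p$ or $q<p$. This proves (c). ∎

## E Proof of Corollary 4.1

**Step 1: Gamma weights.** We first show that $\lambda\Lambda\le C\hat\lambda_p$ for the vectors $y_e$ of the graph. In case (i), $y_e^T\bar{\mathbf T}y_e\le\omega/\gamma\le1/q$, so Proposition 4.1(c) applies.

In cases (ii) and (iii), it suffices to prove

$$\mathbb P(\tau_e>s)\le Cs^{-\nu\gamma}\qquad(s\ge1).\tag{14}$$

Indeed, $\tau_e\le2/\lambda$, so equation 14 gives $\mathbb E\tau_e^p\le1+C\int_1^{2/\lambda}s^{p-1-q}\,ds$, and Proposition 4.1(a) applies.

Delete each link with $\xi_e\le\varepsilon$. The deletions are independent, with probability $\pi\le C\varepsilon^\gamma$. Regard the surviving links as unit resistors. We claim that, except with probability $C\pi^\nu$, the resistance between the ends $i,j$ of a given link is at most $C$. All mixing weights are at least $1/(1+\Delta)$, so Rayleigh monotonicity then gives $\tau_e\le C/\varepsilon$, proving equation 14.

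In case (ii), one of the $\nu$ paths survives except with probability at most $(s_0\pi)^\nu$. This proves the claim.

**Step 2: The claim in case (iii).** Let $\partial S$ denote the links leaving $S$. Call $i$ *good* if every connected set $S\ni i$ with $|S|\le m/2$ keeps at least $|\partial S|/(2\nu)$ of these links.

A violating set of size $s$ loses at least $\max\{\nu,hs/2\}$ links. There are at most $(e\Delta)^s$ connected sets of size $s$ containing $i$, and each boundary has at most $2^{\Delta s}$ subsets. For $\pi$ below a constant,

$$\mathbb P(i\text{ is not good})\le\sum_{s\ge1}(e\Delta2^\Delta)^s\pi^{\max\{\nu,hs/2\}}\le C\pi^\nu,$$

since $hs/2\ge\nu+hs/4$ once $s\ge4\nu/h$. For larger $\pi$ the bound $C\pi^\nu$ is trivial.

Suppose $i$ and $j$ are good. Their surviving components have more than $m/2$ devices, so they coincide. On this component, let $f$ be the voltage of the unit current from $i$ to $j$. For $a\le f(i)$, the level set $S_a=\{f\ge a\}$ is connected and contains $i$, by the maximum principle.

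If $|S_a|\le m/2$, then $j\notin S_a$. The voltage drops on the surviving links leaving $S_a$ are positive and sum to one. There are at least $h'|S_a|$ such links, where $h'=h/(2\nu)$, and at least half have drop at most $2/(h'|S_a|)$. Lowering $a$ by this amount therefore multiplies $|S_a|$ by at least $1+h'/(2\Delta)$.

The successive decrements are bounded by a geometric series. Hence more than $m/2$ devices have $f\ge f(i)-C$. By symmetry, more than $m/2$ have $f\le f(j)+C$. The two sets intersect, so $f(i)-f(j)\le2C$, as claimed.

**Step 3: General link laws.** Let $B_e\sim\mathrm{Beta}(\gamma,1)$ be independent. By Assumption 4.4, we can couple them so that $b_e\ge A^{-1/\gamma}B_e$. Multiplying $B_e$ by an independent gamma variable of shape $\gamma+1$ gives a gamma variable $\xi_e$ of shape $\gamma$. Thus

$$A^{-1/\gamma}B_e=\mathbb E[c_1\xi_e\mid B_e],\qquad c_1=\frac{A^{-1/\gamma}}{\gamma+1}\le1.$$

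The function $b\mapsto\operatorname{tr}\big[(\mathbf X^T(\mathbf L_b+\lambda\mathbf I)^{-1}\mathbf X)^p\big]$ is convex and coordinatewise nonincreasing. By Jensen's inequality, replacing $b$ with $c_1\xi$ can only increase its expectation. So if the columns of $\mathbf X$ are orthogonal to $\mathbf 1$,

$$\|\mathbf X^T\mathbf Q\mathbf X\|_{(p)}\le\frac\lambda{c_1}\|\mathbf X^T\mathbf T\mathbf X\|_{(p)}\le C\hat\lambda_p\|\mathbf X^T\mathbf L^+\mathbf X\|_{(p)}.\tag{15}$$

Taking $p=1$ and a single nonzero column proves the second assertion.

**Step 4: The trace.** Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf L$ with $\ell_j>\hat\lambda_p$, and put $\boldsymbol\Pi'=\mathbf I-\boldsymbol\Pi$. Write

$$\mathbf Q=\mathbf Q^{1/2}\boldsymbol\Pi\mathbf Q^{1/2}+\mathbf Q^{1/2}\boldsymbol\Pi'\mathbf Q^{1/2}.$$

The summands have the same spectra as $\boldsymbol\Pi\mathbf Q\boldsymbol\Pi$ and $\boldsymbol\Pi'\mathbf Q\boldsymbol\Pi'$. Apply equation 15 to the first and $\mathbf Q\preceq\mathbf I$ to the second. The triangle inequality gives

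$$\mathbb E\operatorname{tr}\mathbf Q^p\le C\Big(\sum_{\ell_j>\hat\lambda_p}(\hat\lambda_p/\ell_j)^p+\operatorname{rank}\boldsymbol\Pi'\Big)=Cm\,\mathcal N_p(\hat\lambda_p).\qquad∎$$

## F Proof of Theorem 4.1

(a) Use $\mathbf Q^2\preceq\mathbf Q$ and apply Corollary 4.1 to each column of $\nabla^\star$. This gives $\mathbb E\|\mathbf Q\nabla^\star\|^2\le Cm\hat\lambda_1/\ell_2$. Also

$$\tfrac1m\mathbb E\operatorname{tr}\mathbf Q^2\le C\mathcal N_1(\hat\lambda_1)\le C\big(1/m+\hat\lambda_1/\ell_2\big).$$

Insert both bounds in Lemma 4.1.

(b) By equation 4, $\mathbb E\|\mathbf Q\nabla^\star\|^2\le2\delta^2\,\mathbb E\operatorname{tr}\mathbf Q^2$. Since $\operatorname{tr}\mathbf Q^2\le\operatorname{tr}\mathbf Q^p$, Lemma 4.1 and Corollary 4.1 give the claim.

(c) From $\mathbf L_b\preceq\mathbf L$ we get

$$\operatorname{tr}\mathbf Q^2\ge\sum_j\Big(\frac\lambda{\lambda+\ell_j}\Big)^2\ge\frac m4\mathcal N_2(\lambda).$$

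Moreover, $\operatorname{tr}\mathbf Q^2\ge\sum_iQ_{ii}^2$ and $Q_{ii}\ge\lambda/(\lambda+(\mathbf L_b)_{ii})$. The last ratio is at least $1/2$ when every link at $i$ has $b_e\le\lambda$. That event has probability at least $(\lambda^\gamma/A)^{\deg(i)}$. Now apply Lemma 4.2.

For $q>2$ we have $\hat\lambda_2=\lambda$, so (b) and (c) match. When every $b_e=1$, we have $\frac1m\operatorname{tr}\mathbf Q^2\asymp\mathcal N_2(\lambda)$, and Lemmas 4.1 and 4.2 with equation 4 give the same order. ∎

## G Proof of Corollary 5.1

(a) Cheeger's inequality gives $\ell_2\ge c$, so $\mathcal N_2(x)\asymp1/m+x^2$ for $x\le1$. Apply Theorem 4.1(b) with $p=2$ and $q=\nu\gamma$, and Theorem 4.1(c) with $\deg(i)=\nu$.

(b) Adjacent devices of the torus are joined by four link-disjoint paths, of lengths $1,3,3,9$. So we may take $q=4\gamma$. The Fourier eigenvalues satisfy $cmx\le\#\{j:\ell_j\le x\}\le1+Cmx$ for $x\le1$. Hence

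$$\mathcal N_1(x)\le C\big(1/m+x\log(e/x)\big),\qquad \mathcal N_2(x)\ge c(1/m+x).$$

Apply Theorem 4.1(b) with $p=1$, and Theorem 4.1(c) with $\deg(i)=4$.

(c) For the upper bound, take $\lambda=32\log K/(\eta\bar dK)$ and $p=2$ in Theorem 4.1(b). The transient term is then $4B_0^2K^{-2}$.

For the lower bound, let $a=\min\{2\delta/(3\mu),2B_0\}$, $\theta^{(0)}=0$ and $F_i(\theta)=\frac\mu2(\theta-a_i)^2$ with $a_i\in\{\pm a\}$. In one instance three quarters of the $a_i$ are positive, and in the other one quarter are. Both instances are admissible, with optima $\pm a/2$.

A given link stays silent for $K$ iterations with probability at least $\frac12\mathbb P(b_e\le1/(2K))$. All links of device $i$ therefore stay silent with probability at least $cK^{-\nu\gamma}$. Independently, $a_i=a$ has probability at least $1/4$ in each instance.

Given these two events, the output of device $i$ has the same law in both instances. Its squared distances to the two optima sum to at least $a^2/2$. Averaging over devices, one of the instances has error at least $cK^{-\nu\gamma}$. ∎
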